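# Cauchy Noise Removal from Blurred Piecewise Constant Images: Minimax Rates and the Cost of Convex Fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract** Deblurring under Cauchy noise leads to a nonconvex data-fitting term. We ask what accuracy is possible, and whether a convex term could reach it. The point spread function (PSF) is fixed, known, nonnegative and finitely supported. The images are piecewise constant, with edge density $\delta$, gray levels bounded by $M$, and a bounded number of jumps on every short segment. The answer depends on the *free distance* $d$ of the PSF, the least number of nonzero pixels in the blur of a nonzero finite pattern. If $d\ge4$ and $M\ge2\gamma\delta^{-1/(2d-1)}$, where $\gamma$ is the noise scale, the minimax mean square error has exact order $\gamma^2\delta^{1-2/(2d-1)}$, even for $M=\infty$. A local nonconvex fit followed by total variation denoising attains it. If $d\le3$, in particular without blur, the minimax error for $M=\infty$ is infinite. Models with a pixelwise convex fidelity and an arbitrary regularizer have error at least of order $\gamma^2\delta^{1-2/d}$ once $M\ge2\gamma\delta^{-1/d}$. The constants depend on the PSF and on two parameters of the image class, which must be large enough.

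## 1 Introduction

Cauchy noise is a standard model for impulsive degradation. We observe
$$f=Ku+\eta,\qquad (Ku)(x)=\sum_{y\in A}k(y)\,u(x+y),\tag{1}$$
on the periodic $n\times n$ grid $\Omega$, with $N=n^2$ pixels. The variables $\eta_x$ are independent with density $\gamma/(\pi(\gamma^2+t^2))$. The PSF $k$ is nonnegative, sums to one, and has support $A\subset[-m,m]^2\cap\mathbb Z^2$, where $m\ge1$.

Sciacchitano, Dong and Zeng [16] restored such images with a convexified total variation (TV) model. Mei, Dong, Huang and Yin [12] returned to the nonconvex model
$$\min_v\ \|\nabla v\|_1+\frac\lambda2\sum_x\log\big(\gamma^2+(Kv-f)_x^2\big),\tag{2}$$
where $\|\nabla v\|_1$ is the isotropic TV with forward differences. They applied the alternating direction method of multipliers and observed a higher PSNR. Recent work continues to develop algorithms for this fidelity [11, 14]. Here we ask how much the nonconvex fidelity can gain over convex ones, and how accurate any method can be.

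Two definitions are needed. The **free distance** of the PSF is
$$d=\min\{\,|\operatorname{supp}Kh| : h:\mathbb Z^2\to\mathbb R\text{ finitely supported},\ h\ne0\,\}.$$
Without blur $d=1$, while $d\ge4$ for every centrally symmetric PSF not supported on a line (Proposition 3.1).

A function on a lattice rectangle is **$q$-simple** if its values along any straight line change at most $q$ times. Let $B(x,r)$ be the lattice square with center $x$ and radius $r$, and let $\|\nabla u\|_0$ count the pixels where $\nabla u\neq0$. We consider
$$\mathcal U(\delta,M)=\{u:\ u\text{ is $q$-simple on every }B(x,R),\ \ \|\nabla u\|_0\le\delta N,\ \ \|u\|_\infty\le M\}.$$
For suitable $q$, this class contains the samples of any fixed piecewise constant image with finitely many polygonal or algebraic edges, with $\delta=O(1/n)$. Corners, thin lines and isolated details are allowed. Some local condition is necessary, since a row of period 5 and mean zero is annihilated by the $5\times5$ average. The risk of a method $\hat u$ and the minimax risk are
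$$\mathcal R(\hat u)=\sup_{u\in\mathcal U(\delta,M)}\frac1N\,\mathbb E\|\hat u-u\|_2^2,\qquad \mathcal R^*=\inf_{\hat u}\mathcal R(\hat u).$$

**Standing assumptions.** We take $q\ge q_0(k)$, $R\ge R_0(k,q)$, $n\ge n_0(k,q,R)$, $C_0(k)/N\le\delta\le1$ and $2\gamma\le M\le\infty$. The positive constants $c,C$ depend only on $k,q,R$.

**Theorem 1.1** *Under the standing assumptions, the following hold.*

1. *If $d\ge4$ and $M\ge2\gamma\delta^{-1/(2d-1)}$, then*
$$c\gamma^2\delta^{1-\frac2{2d-1}}\le\mathcal R^*\le C\gamma^2\delta^{1-\frac2{2d-1}}.$$
2. *If $d\le3$ and $M=\infty$, then $\mathcal R^*=\infty$. Without blur, $\mathcal R^*\ge c\min\{\delta M^2,\gamma M\}$.*
3. *Let $\hat u$ minimize $\sum_x\rho((Kv-f)_x)+\Phi(v)$, where $\rho$ is convex, $\Phi$ is any regularizer not depending on $f$, and ties are broken by a fixed order. Then*
$$\mathcal R(\hat u)\ge c\min\{\delta M^2,\ \gamma^2\delta^{1-2/d}\}.$$
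*If the Fourier transform of $k$ has no zeros, then also $\mathcal R(\hat u)\ge c\,\delta\gamma M$.*
4. *If $d\ge4$, the Cauchy fidelity with the blockwise constraint of Sect. 3.3 has risk at most $C\gamma^2$ for every $M$.*

By parts 1 and 2, blur can lower the minimax error by an unbounded factor. This is impossible for Gaussian noise: since $\|K\|\le1$, blurred data can be simulated from unblurred data by applying $K$ and adding more noise.

Parts 3 and 4 measure the cost of convexity. For the $5\times5$ average at high contrast, the optimal rate is $\delta^{5/7}$, and no convex fidelity improves on $\delta^{1/2}$. The $3\times3$ Gaussian with standard deviation $1/2$ has $d=9$ and central weight above $1/2$, so its Fourier transform has no zeros. For this blur, the risk of every convex fidelity grows at least linearly in $M$, while that of the model in part 4 stays bounded. The regularizer also matters: Theorem 5.3 shows that global minimizers of (2) miss the optimal rate at high contrast.

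The closest earlier results are the following. For Gaussian denoising of images with sparse gradient, Hütter and Rigollet [8] proved the rate $\delta$ up to logarithms. For sparse vectors observed directly in noise with tail index $a>2$, Comminges et al. [3] found the rate $\delta^{1-2/a}$. They asked which rates arise between the identity design and well-spread designs. Part 1 gives such a family of rates for convolutions, in the different setting of known Cauchy noise.

In classical linear regression with Cauchy errors, the best convex loss costs only a constant factor, having efficiency about $0.878$ [4]. He et al. [7] related tail behavior to breakdown points, and Mizera and Müller [13] showed that the Cauchy likelihood has a better breakdown point than the $\ell^1$ and Huber losses at fixed designs. Spreading a signal to protect it from impulses is an old idea [1], related to error correction over the reals [2]. The name "free distance" comes from convolutional codes, and sparse multiples of polynomials are studied in [5]. To our knowledge, neither the rate in part 1 nor a separation in rate from all convex fidelities was known for (1).

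Section 2 proves two tail bounds for the Cauchy likelihood. Section 3 studies the free distance and the nonconvex model. Section 4 presents the algorithm that attains the minimax rate. Section 5 contains the lower bounds and comparisons, and Sect. 6 concludes.

## 2 Statistical Properties of the Cauchy Likelihood

By scaling, we take $\gamma=1$ in all proofs. Write
$$\langle t\rangle=\sqrt{1+t^2},\qquad \Pi(v)=\prod_i\langle v_i\rangle .$$
The Cauchy fidelity is then $2\log\Pi$, and $\langle s+t\rangle\le\sqrt2\,\langle s\rangle\langle t\rangle$.

Let $W$ be a finite set and $V\subset\mathbb R^W$ a subspace. Call $I\subset W$ a *basis* if the restriction map $V\to\mathbb R^I$ is bijective. For $i\in I$, let $e^i\in V$ equal $1$ at $i$ and $0$ on the rest of $I$.

**Lemma 2.1** *For every $v\in\mathbb R^W$ there is a basis $I$ such that $e^i_j\ne0$ implies $|v_i|\le|v_j|$.*

*Proof* Go through the indices in order of increasing $|v_j|$. Keep $j$ if the functional $a\mapsto a_j$ on $V$ is independent of those already kept. Each functional $a_j$ is then a combination of kept functionals that do not come after it, and its coefficients are the numbers $e^i_j$. ∎

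**Proposition 2.2** *Let $\varphi$ be a linear functional on $V$ such that every $a\in V$ with $\varphi(a)\ne0$ has at least $d$ nonzero coordinates. Let $\eta\in\mathbb R^W$ have independent standard Cauchy entries. For $t\ge2$ and $Y\ge1$,*
$$\mathbb P\big(\exists a\in V:\ |\varphi(a)|\ge t,\ \Pi(\eta-a)\le Y\big)\le CY^2\,t^{1-2d},\tag{3}$$
$$\mathbb P\big(\exists a\in V:\ |\varphi(a)|\ge t,\ \Pi(\eta-a)\le Y\,\Pi(\eta)\big)\le CY\,t^{1-d}(\log t)^C.\tag{4}$$
*Here $C$ depends only on $V$, $\varphi$ and $d$.*

*Proof* Let $V_t=\{a\in V:|\varphi(a)|\ge t/2\}$. For $a\in V_t$, apply Lemma 2.1 with $v=a$. Since $\varphi(a)=\sum_{i\in I}a_i\varphi(e^i)$, some $i\in I$ has $\varphi(e^i)\neq0$ and $|a_i|\ge ct$. The vector $e^i$ has at least $d-1$ nonzero coordinates outside $I$, and $|a_j|\ge|a_i|$ at each of them.

Thus $V_t$ is covered by finitely many sets, indexed by $(I,i)$, on which $a_i$ and $d-1$ coordinates outside $I$ have modulus at least $ct$. Integrating in the coordinates $(a_j)_{j\in I}$ gives, for $H\ge2$,
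$$\int_{V_t}\frac{da}{\Pi(a)^2}\le Ct^{-1}t^{-2(d-1)},\qquad \int_{V_t\cap\{\|a\|_\infty\le H\}}\frac{da}{\Pi(a)}\le Ct^{1-d}(\log H)^{|W|}.\tag{5}$$

Suppose $a$ witnesses the event in (3). A ball of fixed small radius about $a$ lies in $V_t$, and $\Pi(\eta-\cdot)\le CY$ on it. Hence $\int_{V_t}\Pi(\eta-a)^{-2}da\ge cY^{-2}$ on this event. Since $\mathbb E\langle\eta_i-s\rangle^{-2}=2/(4+s^2)$, Markov's inequality and (5) give (3).

For (4) we may assume $Y\le t^d$. We may also discard the event $\|\eta\|_\infty>t^d$, which has probability at most $Ct^{-d}$. Any witness and its small ball then satisfy $\|a\|_\infty\le H:=t^C$. So the integral of $\Pi(\eta)/\Pi(\eta-a)$ over $V_t\cap\{\|a\|_\infty\le H\}$ is at least $c/Y$. Finally,
$$\mathbb E\frac{\langle\eta_i\rangle}{\langle\eta_i-s\rangle}=\frac1\pi\int\frac{dy}{\langle y\rangle\langle y-s\rangle}\le C\,\frac{\log(2+|s|)}{\langle s\rangle},$$
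and Markov's inequality with (5) gives (4). ∎

## 3 Free Distance and a Nonconvex Variational Model

### 3.1 The Free Distance of Common Blurs

**Proposition 3.1**

1. *The number $d$ is at most $|A|$ and at least the number of vertices of $\operatorname{conv}A$. In particular, $d\ge4$ if $A$ is centrally symmetric and not contained in a line.*
2. *For $\ell\ge2$, the $\ell\times1$ average has $d=2$ and the $\ell\times\ell$ average has $d=4$.*
3. *If $k(y)$ is proportional to $e^{-|y|^2/(2\sigma^2)}$ on $A$, with $\sigma^2$ rational, then $d=|A|$.*

*Proof* Identify patterns with Laurent polynomials in $z=(z_1,z_2)$, so that $K$ is multiplication by $\sum k(y)z^{-y}$. The Newton polytope of a product is the Minkowski sum of those of the factors, and has at least as many vertices as each. This gives the lower bound in 1, and a unit impulse gives the upper bound. For 2, multiply by $1-z_1$ and by $(1-z_1)(1-z_2)$, respectively.

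For 3, the number $\omega=e^{-1/(2\sigma^2)}$ is transcendental by Lindemann's theorem. Let $S=\operatorname{supp}Kh$ with $h\neq0$. The vanishing of $Kh$ outside $S$ is a linear system with coefficients in $\mathbb Q[\omega]$, so it has a nonzero finitely supported solution with values in $\mathbb Q[\omega]$. Regard $\omega$ as a third indeterminate. The exponents $(-y,|y|^2)$ of $\sum_{y\in A}\omega^{|y|^2}z^{-y}$ lie on a paraboloid, so all are vertices of the lower convex hull. The lower hull of the product therefore has at least $|A|$ vertices. Their $z$-exponents are distinct and belong to $S$. ∎

In particular, the $7\times7$ Gaussian blur used in [12] has $d=49$.

### 3.2 Local Identifiability

The definition of $d$ concerns finite patterns. We now show that it also governs simple patches seen through a finite window, even when $K$ is singular. Propagation along the sides of a Newton polygon is familiar from symbolic dynamics; see [9].

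**Lemma 3.2** *For every $s\ge1$ there is $r=r(k,s)$ with the following property. If $h$ is $s$-simple on $B(0,r+m)$ and $Kh=0$ on $B(0,r)$, then $h(0)=0$.*

*Proof* We use a fact about sequences. Suppose a sequence has at least $(s+1)(\ell+1)$ terms, changes value at most $s$ times, and satisfies $\sum_{i=0}^\ell c_ix_{j+i}=0$ for all admissible $j$, where $c_i\ge0$ and $c_0c_\ell>0$. Then it has $\ell+1$ equal consecutive terms. These must be zero, and the recurrence forces the whole sequence to vanish.

If $A$ lies on a line, apply this fact on the parallel line through the origin. Otherwise $P=\operatorname{conv}A$ has an interior. Put $t_0=2(s+1)$, $b=4mt_0+1$ and $J=2sb+1$.

Tile the square of side $Jb$ about the origin by $J^2$ squares of side $b$. Its rows and columns contain at most $2sJb<J^2$ changes of value. So $h$ is constant on one of the small squares, with center $x_0$. Since $Kh(x_0)=0$, the constant is zero.

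Choose $p$ in the interior of $P$ such that $v-p$ has irrational slope for every vertex $v$. Set $P_t=x_0+t(P-p)$. No vertex of $P_t$ is a lattice point for $t>0$, and $h=0$ on $P_{t_0}$. There is $t_1\ge t_0$, depending only on $k$ and $s$, with $0\in P_{t_1}$. Take $r$ so large that the tiled square and all possible $P_{t_1}$ lie in $[-(r-m),r-m]^2$.

Suppose $h(0)\ne0$. Let $t\in(t_0,t_1]$ be the least value such that $P_t$ contains a lattice point $y$ with $h(y)\neq0$. Then $h=0$ in the interior of $P_t$, and $y$ lies on a side $F_t$. Let $F$ be the corresponding side of $P$, containing $\ell+1$ lattice points. The side $F_t$ contains at least $\lfloor t\ell\rfloor\ge(s+1)(\ell+1)$ lattice points.

Any $\ell+1$ consecutive ones span a translate $x+F$, with $x\in\mathbb Z^2$, that avoids the endpoints of $F_t$. Write $P_t=P'+P$ with $P'=x_0-tp+(t-1)P$. Then $x$ lies in the relative interior of the corresponding side of $P'$, so $x+(P\setminus F)$ lies in the interior of $P_t$. The equation $Kh(x)=0$ therefore involves only values on $F_t$. It is a recurrence of the kind above, because $k$ is positive at both ends of $F$. Hence $h(y)=0$, a contradiction. ∎

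**Lemma 3.3** *For every $s\ge1$ there is $w=w(s)\ge d$, depending also on $k$, with the following property. If $h$ is $s$-simple on $B(0,w+m)$ and $h(0)\ne0$, then $Kh$ has at least $d$ nonzero values in $B(0,w)$.*

*Proof* Take $r$ from Lemma 3.2. Put $r_j=j(2r+2m+1)$ and $w=r_d+2m+r$. The annuli
$$r_j-r<\|x\|_\infty\le r_j+2m+r,\qquad 1\le j\le d,$$
are disjoint. If $Kh$ has fewer than $d$ nonzero values in $B(0,w)$, it vanishes on one of them. Lemma 3.2 then gives $h(x)=0$ for $r_j<\|x\|_\infty\le r_j+2m$.

Let $h'=h\mathbf 1_{B(0,r_j)}$. The function $Kh'$ equals $Kh$ on $B(0,r_j+m)$ and vanishes elsewhere, so it has fewer than $d$ nonzero values. Thus $h'=0$ and $h(0)=0$. ∎

The $s$-simple patches on $B(0,w+m)$ form the union of a finite family $\mathcal G$ of subspaces, one for each choice of permitted jump positions. Let $G$ be any subspace consisting of such patches, and let $KG\subset\mathbb R^{B(0,w)}$ be its image. By Lemma 3.3, $h(0)=\varphi(Kh)$ for a linear functional $\varphi$ on $KG$, and **Proposition 2.2 applies to $(KG,\varphi)$**. Since $\mathcal G$ is finite, every $s$-simple patch also satisfies
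$$|h(0)|\le C\max_{B(0,w)}|Kh|.\tag{6}$$

### 3.3 Existence and Accuracy of the Solutions

In this subsection, let $w=w(6q+2)$ and $L=2(w+m)+1$, and assume $R\ge L$. Divide each axis of $\Omega$ into intervals of lengths between $L$ and $2L$. Let $\mathcal P$ be the set of images that are $q$-simple on each resulting block. Then $\mathcal U(\delta,M)\subset\mathcal P$. Consider the model
$$\min_{v\in\mathcal P}\ \sum_{x\in\Omega}\log\big(\gamma^2+(Kv-f)_x^2\big).\tag{7}$$

**Theorem 3.4** *The model (7) has a solution. If $d\ge4$ and $u\in\mathcal P$, every measurable choice of solution satisfies $\mathbb E(\hat u(x)-u(x))^2\le C\gamma^2$ at every pixel $x$.*

*Proof* Within a square of side $L$, a line passes through at most three blocks. So the difference of two elements of $\mathcal P$ is $(6q+2)$-simple on every such square, and (6) applies to it at every pixel. In particular, $K$ is injective on each of the finitely many subspaces that make up $\mathcal P$. The objective is therefore coercive on $\mathcal P$, and a solution exists.

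Put $h=\hat u-u$ and $a=Kh$. Let $Q_j$ be the union of the blocks that are at most $j$ blocks away from the block of $x$ in each direction. Define
$$X_j=\sum_{y\in Q_j}\log\langle a_y\rangle,\qquad Z_j=\sum_{y\in Q_j}\log\langle\eta_y\rangle .$$

*Step 1: a local comparison.* Let $j\ge2$. The image equal to $u$ on $Q_j$ and to $\hat u$ elsewhere belongs to $\mathcal P$. Its residual is $\eta-a'$, where $a'=K(h\mathbf 1_{\Omega\setminus Q_j})$. We have $a'=0$ on $Q_{j-1}$ and $a'=a$ outside $Q_{j+1}$. In between, (6) gives $|a'_y|\le C\max_{B(y,w+m)}|a|$, and this square lies in $Q_{j+2}\setminus Q_{j-2}$. Minimality yields
$$\sum_{y\in Q_{j+1}}\log\langle\eta_y-a_y\rangle\le Z_{j+1}+C_1(X_{j+2}-X_{j-2})+Cj^2.\tag{8}$$

*Step 2: a crude bound.* We use the hole-filling device [18]. The left side of (8) is at least $X_{j-2}-Z_{j+1}-Cj^2$. With $\theta=C_1/(1+C_1)$, it follows that
$$X_i\le\theta X_{i+4}+2Z_{i+3}+C(i+2)^2\qquad(i\ge0).$$
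The sequence $X_i$ is eventually constant, so iteration gives
$$X_i\le C(i)+\sum_y c_y\log\langle\eta_y\rangle,$$
with deterministic weights satisfying $0\le c_y\le2/(1-\theta)$ and $\sum_yc_y\le C(i)$.

Let $\kappa=(1-\theta)/4$, which does not depend on $i$. By Jensen's inequality, $\mathbb E\langle\eta_y\rangle^{s}\le(\mathbb E\langle\eta_y\rangle^{1/2})^{2s}$ for $0\le s\le1/2$. Independence then gives $\mathbb Ee^{\kappa X_i}\le C(i)$.

*Step 3: the tail.* Fix an integer $J\ge12C_1/\kappa$ and let $t\ge2$. Outside an event of probability $Ct^{-3}$ we have $X_{4J}\le3\kappa^{-1}\log t$. In that case some $j\in\{2,6,\dots,4J-2\}$ satisfies $C_1(X_{j+2}-X_{j-2})\le\frac14\log t$. By (8),
$$\Pi(\eta-a)\le Ct^{1/4}\,\Pi(\eta),$$
where both products are over $Q_{j+1}$.

For each such $j$ and each $G\in\mathcal G$, apply (4) to the space of vectors on $Q_{j+1}$ whose restriction to $B(x,w)$ lies in $KG$, with $\varphi(a)=h(x)$. The size of $Q_{j+1}$ is bounded, so the constants are uniform. Since $d\ge4$,
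$$\mathbb P(|h(x)|\ge t)\le Ct^{-3}+Ct^{1/4+1-d}(\log t)^C\le Ct^{-5/2}.$$
This bounds the second moment. ∎

## 4 Proposed Algorithm

To benefit from a small edge density, we fit the Cauchy likelihood on sliding windows and keep only the details that the data support well. The fit extends the myriad filter [6, 10] from constants to blurred simple patches.

In this section, let $w=w(2q)$ and $W=B(0,w)$, and assume $R\ge w+m$. Let $\mathcal G$ now be a finite family of subspaces whose union is the set of $q$-simple patches on $B(0,w+m)$.

---

**Algorithm 1** Restoration for $\gamma=1$ (in general, apply it to $f/\gamma$ and multiply by $\gamma$)

1. Set $T=4\delta^{-1/(2d-1)}$.
2. For each pixel $x$, let $f^x\in\mathbb R^W$ be the data on $x+W$, and let $\mu_x$ be their median.
   - For each $G\in\mathcal G$ and each basis $I$ of $KG$, form the candidate $a\in KG$ that equals $f^x$ on $I$.
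   - Select a candidate minimizing $\Pi(f^x-a)$. Let $\Pi_x$ be the minimum and $g_x=\varphi(a)$ the central value of its patch.
   - Set $\tilde u(x)=g_x$ if $|g_x-\mu_x|>T\,\Pi_x^{4/9}$, and $\tilde u(x)=\mu_x$ otherwise.
3. Return $\hat u=\arg\min_v\ \frac12\|v-\tilde u\|_2^2+T\|\nabla v\|_1$.

---

Step 2 needs a bounded number of operations per pixel, although the bound grows rapidly with $q$ and the PSF. Step 3 is the convex Rudin–Osher–Fatemi problem [15]. No initialization is required.

**Theorem 4.1** *If $d\ge4$, Algorithm 1 has risk at most $C\gamma^2\delta^{1-2/(2d-1)}$ over $\mathcal U(\delta,\infty)$.*

We first prove two lemmas under the assumptions of the theorem. Write $\xi_x=g_x-u(x)$. Let $\eta^x$ be the noise on $x+W$ and $z_x$ its median. The variable $z_x$ is symmetric. Since $|W|\ge4d+1$, it satisfies $\mathbb P(|z_x|\ge t)\le Ct^{-2d-1}$.

**Lemma 4.2** *We have $\Pi_x\le C\,\Pi(\eta^x)$ and $\mathbb E\xi_x^2\le C$. Moreover, for $t\ge2$ and $Y\ge1$,*
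$$\mathbb P(|\xi_x|\ge t,\ \Pi_x\le Y)\le CY^2t^{1-2d}.\tag{9}$$

*Proof* Let the true patch lie in $G\in\mathcal G$, and let $a^\circ\in KG$ be its blur. Apply Lemma 2.1 to $KG$ and $v=\eta^x$. The candidate for this basis satisfies $a-a^\circ=\sum_{i\in I}\eta^x_ie^i$. Hence $|a_j-a_j^\circ|\le C|\eta^x_j|$ for every $j$, which proves the first claim.

Now let $a$ be the selected candidate, coming from $G'\in\mathcal G$. The space $G+G'$ consists of $2q$-simple patches. The vector $b=a-a^\circ\in K(G+G')$ satisfies $\varphi(b)=\xi_x$ and $\Pi(\eta^x-b)=\Pi_x$. A union bound over $G'$ and (3) give (9). In the same way, (4) and the first claim give $\mathbb P(|\xi_x|\ge t)\le Ct^{-3}(\log t)^C$, so $\mathbb E\xi_x^2\le C$. ∎

**Lemma 4.3** *The remainder $\zeta=\tilde u-u-z$ satisfies $\mathbb E\|\zeta\|_2^2\le C\delta NT^2$.*

*Proof* At every pixel, $|\tilde u(x)-u(x)|\le|\xi_x|+T\Pi_x^{4/9}$. Since $\mathbb E\langle\eta_y\rangle^{8/9}<\infty$, Lemma 4.2 gives $\mathbb E\zeta_x^2\le CT^2$. We use this bound at the pixels $x$ for which $u$ is not constant on $B(x,w+m)$. There are at most $C\delta N$ of them.

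At every other pixel, $\mu_x=u(x)+z_x$. So either $\zeta_x=0$, or
$$|\zeta_x|=|\xi_x-z_x|>T\Pi_x^{4/9}\ge T.$$
Let $t=2^jT$ with $j\ge0$. If $t<|\zeta_x|\le2t$, then $\Pi_x\le2^{9(j+1)/4}$, and one of $|\xi_x|$, $|z_x|$ is at least $t/2$. By (9) and the tail of $z_x$, this has probability at most $C2^{9j/2}t^{1-2d}$. Therefore
$$\mathbb E\zeta_x^2\le CT^{3-2d}\sum_{j\ge0}2^{j(15/2-2d)}\le C\delta T^2,$$
because $d\ge4$ and $T^{1-2d}\le\delta$. ∎

*Proof of Theorem 4.1* We write $z$ as a divergence plus a small remainder, a regularized form of the argument in [8]. Set
$$p^\circ=\nabla(\nabla^\top\nabla+\delta)^{-1}z,\qquad r^\circ=\delta(\nabla^\top\nabla+\delta)^{-1}z,$$
so that $z=\nabla^\top p^\circ+r^\circ$. The eigenvalues of $\nabla^\top\nabla$ satisfy $\Lambda_\nu\ge16|\nu|^2/n^2$ for integer frequencies $\nu\in(-n/2,n/2]^2$. By Parseval's identity, the filters defining $p^\circ$ and $r^\circ$ have squared $\ell^2$ norms
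$$\frac1N\sum_\nu\frac{\Lambda_\nu}{(\Lambda_\nu+\delta)^2}\le C\log\frac2\delta,\qquad \frac1N\sum_\nu\frac{\delta^2}{(\Lambda_\nu+\delta)^2}\le\frac1N+C\delta\le C\delta .$$

The pixels split into a bounded number of classes within which the windows are disjoint. In each class the $z_x$ are independent and centered, with bounded moments of order $2d$. The Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\sum c_xz_x\|_{L^{2d}}\le C(\sum c_x^2)^{1/2}$. Consequently,
$$\mathbb E|p_x^\circ|^{2d}\le C\big(\log(2/\delta)\big)^d\le CT,\qquad \mathbb E\|r^\circ\|_2^2\le C\delta N.$$

Define $p_x=T\nabla u(x)/|\nabla u(x)|$ where $\nabla u(x)\neq0$, and $p_x=p_x^\circ\mathbf 1_{\{|p_x^\circ|\le T\}}$ elsewhere. Then
$$\mathbb E\|p-p^\circ\|_2^2\le4\delta NT^2+4T^{2-2d}\sum_x\mathbb E|p^\circ_x|^{2d}\le C\delta NT^2.$$
The vector $\nabla^\top p$ is a subgradient of $T\|\nabla\cdot\|_1$ at $u$. So Step 3 maps the input $u+\nabla^\top p$ to $u$. This proximal map is nonexpansive, and hence
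$$\|\hat u-u\|_2\le\|\tilde u-u-\nabla^\top p\|_2\le\|\zeta\|_2+\|r^\circ\|_2+\sqrt8\,\|p-p^\circ\|_2 .$$
With Lemma 4.3, this gives $\mathbb E\|\hat u-u\|_2^2\le C\delta NT^2$. ∎

## 5 Lower Bounds and Comparisons

The lower bounds share one construction. Fix a pattern $h$, depending only on $k$, with support in $B(0,m')$ and $\|h\|_\infty=1$. Put $a=Kh$ and $S=\operatorname{supp}a$, so that $\|a\|_\infty\le1$. At most three patterns are used below. We choose $q_0\ge2m'+2$ and $C_0\ge\|\nabla h\|_0$ for each of them.

Take $J\ge cN$ sites $x_j$ at mutual $\ell^\infty$ distance greater than $2(R+m'+2m)$. Call $B(x_j,m'+2m)$ the *cell* of $x_j$. Set
$$J_0=\min\{J,\lfloor\delta N/\|\nabla h\|_0\rfloor\}\ge1,\qquad \alpha=\frac{J_0}{2J}\in[c\delta,\tfrac12].$$
Activate each site independently with probability $\alpha$. At each active site, place a copy of $h$ with an independent amplitude in $[0,M]$. The image belongs to $\mathcal U(\delta,M)$ whenever at most $J_0$ sites are active.

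For each $j$, Markov's inequality shows that fewer than $J_0$ of the other sites are active with probability at least $1/2$. Summing over the cells gives the following reduction.

> **(R)** Suppose the expected squared error on each cell is at least $b$, conditionally on any state of the other sites and on any noise outside $x_j+S$. Then $\mathcal R(\hat u)\ge cb$.

### 5.1 Lower Bounds for Arbitrary Methods

**Theorem 5.1** *For every finite $t$ with $1\le t\le M/(2\gamma)$,*
$$\mathcal R^*\ge c\gamma^2t^2\min\{\delta,t^{1-2d}\}.$$
*If $d\le3$ and $M=\infty$, then $\mathcal R^*=\infty$.*

*Proof* Choose $h$ with $|S|=d$, and draw the amplitude $\theta$ uniformly from $[t,2t]$. Under the conditioning in (R), only the $d$ data values on $x_j+S$ vary. Let $p_0$ and $p_1$ be their densities at an inactive and an active site. The tube
$$\{\theta a+v:\ \theta\in[t,2t],\ \|v\|_\infty\le1\}\subset\mathbb R^S$$
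has volume at least $ct$. On it, $p_0\ge ct^{-2d}$ and $p_1\ge c/t$.

At a pixel where $|h|=1$, the true value is $0$ in one case and has modulus at least $t$ in the other. So the conditional error is at least
$$\frac{t^2}4\int\min\{(1-\alpha)p_0,\alpha p_1\}\ge ct^2\min\{t^{1-2d},\delta\}.$$
The first claim follows from (R).

Now let $d\le3$ and $u=\theta h$, with $\theta$ uniform on $[-H,H]$. The informative observations $y_i=f_i/a_i$, $i\in S$, are Cauchy variables with location $\theta$ and fixed scales. Extra observations can only help, so assume there are three.

For dyadic $r\in[4,H/8]$, consider the region
$$|y_1|\le H/2,\qquad y_2-y_1\in[r,2r),\qquad y_3-y_2\in[r,2r).$$
These regions are disjoint and have volume $Hr^2$. On such a region, the joint density of $(\theta,y)$ is at least $c/(Hr^4)$ whenever $\theta$ is within $1$ of $y_1$ or of $y_2$. Any estimate is at distance at least $r/4$ from one of these two intervals. Each region thus contributes at least $c$ to the Bayes risk, which tends to infinity with $H$. ∎

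Taking $t=\delta^{-1/(2d-1)}$ and using Theorem 4.1 proves part 1 of Theorem 1.1. Taking $d=1$ and $t=M/(2\gamma)$ completes part 2. Part 4 is Theorem 3.4.

### 5.2 Comparison with Convex Fidelities

Let $\rho:\mathbb R\to\mathbb R$ be convex and let $\Phi:\mathbb R^\Omega\to(-\infty,\infty]$ be arbitrary. Both may depend on all parameters of the problem, but not on $f$. Set
$$E_f(v)=\sum_x\rho\big((Kv-f)_x\big)+\Phi(v).$$
Assume that $E_f$ attains a finite minimum for every $f$. Let $\hat u(f)$ be measurable and equal to the first minimizer in a total order independent of $f$. The order plays no role if minimizers are unique.

This covers the quadratic, $\ell^1$ and Huber losses and the loss of [4], with convex, nonconvex or learned regularizers. It does not cover the model of [16], whose data term also involves a median filter.

**Theorem 5.2** *Every such method satisfies $\mathcal R(\hat u)\ge c\min\{\delta M^2,\gamma^2\delta^{1-2/d}\}$. If $\sum_yk(y)e^{i\nu\cdot y}\ne0$ for all $\nu\in\mathbb R^2$, then also $\mathcal R(\hat u)\ge c\,\delta\gamma M$.*

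*Proof* We use an exchange argument in the spirit of [17]. For two data sets $f,f'$, put $v=K\hat u(f)$ and $v'=K\hat u(f')$, and define
$$D_x=\rho(v'_x-f_x)+\rho(v_x-f'_x)-\rho(v_x-f_x)-\rho(v'_x-f'_x).$$
The regularizer cancels in
$$\sum_xD_x=\big[E_f(\hat u(f'))-E_f(\hat u(f))\big]+\big[E_{f'}(\hat u(f))-E_{f'}(\hat u(f'))\big].$$
Both brackets are nonnegative. If both vanish, each image minimizes both energies, and the two images coincide. Thus
$$v\ne v'\quad\Longrightarrow\quad\sum_xD_x>0.\tag{10}$$
With $\rho'$ the right derivative, we also have
$$D_x=\int_{v_x}^{v'_x}\big[\rho'(y-f_x)-\rho'(y-f'_x)\big]dy=\int_{f_x}^{f'_x}\big[\rho'(v'_x-y)-\rho'(v_x-y)\big]dy.\tag{11}$$

Use the construction above with a fixed finite amplitude $t\in[1,M]$. Condition as in (R), and translate the site to the origin. Let $f$ arise when the site is inactive and $f'$ when it is active. Outside $S$ they agree, so $D_x=0$ there.

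For a given $\varepsilon\le1/4$, call a restoration *successful* if its error is below $\varepsilon t$ throughout the cell. If both restorations are successful, then
$$|v_i|<\varepsilon t,\qquad|v_i'-ta_i|<\varepsilon t\qquad(i\in S).\tag{12}$$

*First bound.* Take $|S|=d$ and $\varepsilon=\frac14\min_S|a_i|$. At an inactive site, consider the event that $\operatorname{sign}(a_i)\eta_i\ge t$ for all $i\in S$. It has probability at least $ct^{-d}$. At an active site, consider the event that $\operatorname{sign}(a_i)\eta_i\le0$ for all $i\in S$. It has probability $2^{-d}$.

Any pair $f,f'$ from these events satisfies $a_i(f_i-f'_i)\ge0$ on $S$. If both restorations were successful, (12) would give $a_i(v_i'-v_i)>0$. The first formula in (11) would then give $D_i\le0$ on $S$, contradicting (10).

So the method fails throughout one of the two events. By (R), its risk is at least $ct^2\min\{t^{-d},\delta\}$. Take $t=\min\{M,\delta^{-1/d}\}$.

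*Second bound.* By Wiener's lemma, $K$ has a summable convolution inverse on $\mathbb Z^2$. Truncating and normalizing it gives a pattern $h$ with $a_0>0$ and $\sum_{i\ne0}|a_i|\le a_0/2$. Put $\varepsilon=a_0/4$.

Condition also on the noise on $S\setminus\{0\}$, and restrict to the event that $|\eta_i|\le1$ there. This event has probability at least $c$. Consider $\eta_0\ge7t$ at an inactive site and $\eta_0\le-7t$ at an active site. Each has probability at least $c/t$.

Suppose both restorations are successful for some pair $f,f'$ from these events. Let $\beta=\rho'(4t)-\rho'(-4t)\ge0$. We have $f_0\ge7t$, $f_0'\le-6t$, $|v_0|,|v'_0|\le2t$ and $v'_0-v_0\ge a_0t/2$. The first formula in (11) gives
$$D_0\le-a_0t\beta/2.$$
For $i\in S\setminus\{0\}$, the numbers $v_i,v_i',f_i,f_i'$ all have modulus at most $2t$, and $f'_i-f_i=ta_i$. The second formula gives $D_i\le|a_i|t\beta$. Hence $\sum_xD_x\le0$, contradicting (10).

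Again the method fails throughout one of the two events, so its risk is at least $ct^2\cdot\delta/t$. Let $t$ tend to $M$. ∎

This proves part 3 of Theorem 1.1.

### 5.3 Comparison with the Nonconvex TV Model

**Theorem 5.3** *There is a constant $M_0$ such that, for $M_0\gamma\le M<\infty$, global minimizers of (2) have risk at least $c\min\{\gamma^2,\delta M^2\}$. This holds even if $\lambda>0$ is chosen using both $f$ and the true image.*

*Proof* Use the construction with a unit impulse, and let $u$ equal $M$ at $J_0\ge c\delta N$ sites and $0$ elsewhere. Put $\psi(s)=s/(1+s^2)$. The variable $\|K^\top\psi(\eta)\|_2^2$ is at most $N/4$ and has mean $N\|k\|_2^2/8$. So $\|K^\top\psi(\eta)\|_2\ge c_1\sqrt N$ with probability at least $c$. We work on this event.

Suppose $\lambda\ge8/c_1$. Subgradients of TV have entries of modulus at most $4$, so stationarity gives $\|K^\top\psi(K\hat u-f)\|_2\le4\sqrt N/\lambda$. Since $\psi$ is odd and $1$-Lipschitz, $\|\hat u-u\|_2\ge c_1\sqrt N/2$.

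Suppose instead that $\lambda<8/c_1$. Assume the error is at most $M/10$ on the $3\times3$ square about one of the spikes. Subtract $M$ from $\hat u$ at that pixel. The three affected gradient terms decrease in total by at least
$$\big(2+\sqrt2-12\sqrt2/10\big)M>M.$$
The fidelity increases by at most $\lambda|A|\log(\sqrt2\langle M\rangle)$. For large $M_0$, this contradicts minimality. Every spike therefore contributes at least $M^2/100$ to the squared error. ∎

These worst-case statements do not conflict with the good results reported for (2) on natural images.

## 6 Conclusion

For the piecewise constant images considered here, one integer attached to the PSF determines the high-contrast limit of Cauchy noise removal. The minimax error is bounded uniformly in the contrast exactly when $d\ge4$, and its order is then $\gamma^2\delta^{1-2/(2d-1)}$. Local fits of the nonconvex likelihood, followed by TV denoising, attain this rate. No pixelwise convex fidelity with a data-independent regularizer does.

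The constants can be very large, and they cannot be uniform in the PSF, since $d$ is discontinuous in $k$. We have not shown that (7) can be solved efficiently, or that a single global model with the Cauchy fidelity attains the sharp dependence on $\delta$. Both questions remain open.
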